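# Intrinsic Dimensionality and the Cost of Rewriting a Whole Nearest-Neighbour Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data of high local intrinsic dimensionality ℓ, a small movement of one point changes the rank of one chosen neighbour. We determine the cost of rewriting all neighbourhoods at once. An adversary inspects an independent sample and prescribes, for every point, an ordered list of up to k neighbours among its K nearest, the lists being compatible with the symmetry of distance. When K/k → ∞ and k log(K/k) = o(ℓ), the relative perturbation needed to impose almost all the lists is, in the worst case, (1+o(1)) √k log(K/k)/ℓ. When the representational dimension is large, a vanishing perturbation suffices if and only if √k log(eK/k) = o(ℓ). The results concern actual ranks in a large sample, and require only that the intrinsic dimensionality equal ℓ almost everywhere.

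**Keywords:** Adversarial perturbation, Nearest-neighbour graph, Intrinsic dimensionality

## 1 Introduction

Many methods for retrieval, classification, clustering and outlier detection see the data only through lists of nearest neighbours. An adversary who can edit these lists by moving the data slightly controls the output of such methods.

Barbe [1], following Amsaleg et al. [2], related this weakness to the local intrinsic dimensionality ℓ. The main theorems of [1] treat one moving point and one target. For example, they put the relative cost of turning the K-th neighbour into the first at $1-K^{-1/\ell}\approx(\log K)/\ell$. Later refinements [3,4] also treat a single pair.

Here the adversary prescribes the whole graph, including the order within each list. Repeating the single-pair move does not achieve this, since each move disturbs other lists. We show that the cost is governed by

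$$\theta=\frac{\sqrt k\,\lambda}{\ell},\qquad\text{where }\lambda=\log\frac{eK}{k}.$$

For $k\lambda\le c\ell$ the cost has order θ, and we find its leading constant when $K/k\to\infty$ and $k\lambda/\ell\to0$. In particular, the budget that [1] spends on one pair is asymptotically enough to redirect the nearest neighbours of almost all points simultaneously. For longer lists, in a large ambient space, the cost vanishes exactly when θ does.

Section 2 gives the background. Section 3 states the results, and Section 4 lists what remains open. The proofs are in Appendix A. No experiments are reported.

## 2 Background

### 2.1 The adversarial effect on rankings

Attacks that reorder the answers to one query have been demonstrated experimentally [5]. When several lists are prescribed together, they must be compatible with the symmetry of distance. Baron and Darling [6] call such rankings *concordant*, and we borrow this notion. Which graphs are nearest-neighbour graphs of *some* point set is studied in [7]. In our problem the points must also stay close to given positions.

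### 2.2 Local intrinsic dimensionality (LID)

Let μ be a Borel probability measure on $\mathbb R^D$, and let $F_x(r)=\mu(B(x,r))$. Our only assumption on μ is that, for some $\ell>0$,

$$\lim_{r\to0}\frac{F_x(tr)}{F_x(r)}=t^\ell\quad\text{for all }t>0,\text{ at }\mu\text{-almost every }x.\tag{H}$$

By [1, Theorem 1], this limit holds wherever Houle's LID [8] exists and equals ℓ. Every measure with a density on an ℓ-dimensional $C^1$ submanifold satisfies (H), whether or not the density is continuous. We use the following consequence of the work of Preiss.

**Theorem 1 (after [9]).** *Under (H), ℓ is an integer. For μ-almost every x, every sequence $r\to0$ has a subsequence along which $\mu(x+r\,\cdot)/F_x(r)$ converges vaguely to Lebesgue measure on an ℓ-dimensional linear subspace, normalized to give the unit ball mass 1.*

*Proof.* A measure ν is ℓ-uniform if $\nu(B(y,t))=ct^\ell$ for all $t>0$ and all y in its support. It is flat if it is a multiple of Lebesgue measure on a subspace. We use three results of [9], restated in [10, Theorems 2.3 and 2.7, Lemmas 2.9 and 2.13].

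1. At almost every x, the set of tangent measures of μ is closed under recentring at points of their supports, and under taking tangent measures at such points.
2. A uniform measure has a flat tangent measure at some point.
3. If all tangent measures at x are ℓ-uniform and one is flat, then all are flat.

By (H), the rescaled measures are relatively compact, and each tangent measure satisfies $\nu(B(0,t))=c_0t^\ell$. By 1, $\nu(B(y,t))=c_yt^\ell$ on the support. Letting $t\to\infty$ gives $c_y=c_0$. By 1 and 2, some tangent measure is flat, necessarily of dimension ℓ. Now apply 3. ∎

### 2.3 Previous results

In [1], a point at distance r from x has rank $nF_x(r)$ "by expectation", and the LID is assumed continuous at x. Theorems 3–6 there assert, as $n\to\infty$, the sufficiency of any relative perturbation larger than

$$\sqrt{K^{2/\ell}-1}\quad(\text{from rank }1\text{ to rank }K),\qquad 1-K^{-1/\ell}\quad(\text{from rank }K\text{ to rank }1).$$

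The report also characterizes when one point has a direction of escape from several targets. Amsaleg et al. [3] develop the single-pair analysis further. Furon [4] passes to actual ranks: the cost of moving the K-th neighbour to rank $k<K$ converges in law to $1-\beta^{1/\ell}$, with $\beta\sim\mathrm{Beta}(k,K-k)$.

Our statements exclude a small proportion of the points. Exceptions are already needed in [1]. Let μ have a density on the unit ball of $\mathbb R^\ell$ that is a smooth positive function of the direction ω. The LID is then ℓ throughout the open ball. Take $x=0$, a target of expected rank $K\in(1,2^\ell)$ in direction e, and move halfway to it. Its new expected rank is $K\,\mathbb E\langle\omega,e\rangle_+^\ell$. This exceeds 1 when ω concentrates near e, contrary to [1, Theorem 6]. We do not use the perturbation theorems of [1–4].

## 3 Theoretical results

Let $X_1,\dots,X_n$ be independent with law μ, and let $r_i=\min_{j\ne i}|X_j-X_i|$. Fix integers $1\le k\le K$.

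**Definition 1.** A *manipulation* is a set I of indices together with, for each $i\in I$, an ordered list $L_i$ of at most k of the K nearest neighbours of $X_i$. It is required to be concordant: there is a total order on unordered pairs in which, for each $i\in I$, the pairs $\{i,j\}$ with $j\in L_i$ come first among the pairs containing i, in the order of $L_i$.

**Definition 2.** A *δ-perturbation* is a family $(Y_i)$ in $\mathbb R^D$ with $|Y_i-X_i|\le\delta r_i$ for all i. It *achieves* $L_i$ if the distances $|Y_j-Y_i|$ increase strictly along $L_i$ and are strictly smaller than those to all unlisted $j\ne i$. Otherwise it *misses* $L_i$.

Concordance is necessary for achieving all the lists, as one sees by ordering the pairs by their new lengths. Measuring a move against $r_i$ is at least as strict as measuring it against the distance to a target, as in [1].

**Definition 3.** The sample is *$(\delta,\varepsilon)$-compromisable* if there is a set $\mathcal G$ of at least $(1-\varepsilon)n$ indices such that, for every manipulation with $I\subseteq\mathcal G$, some δ-perturbation achieves all its lists.

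The set $\mathcal G$ does not depend on the manipulation. An arbitrary manipulation can be restricted to $\mathcal G$, and so can be imposed with at most $\varepsilon n$ misses.

"With high probability" means with probability tending to 1 as $n\to\infty$, everything else being fixed. Let $\delta^*_\varepsilon$ be the infimum of the δ for which the sample is $(\delta,\varepsilon)$-compromisable with high probability. The constants $c,C,M$ below never depend on $\mu,D,\ell,k,K$.

### 3.1 Preliminary lemmas

Fix $\kappa,R>0$ and an integer $q\ge2$. Call an index *marked* if q divides it. Marks matter only for the lower bounds.

Let Π be the restriction to $B(0,R)$ of a homogeneous Poisson process on $\mathbb R^\ell\subseteq\mathbb R^D$, with κ points per unit ball on average. Its points are marked independently with probability $1/q$. A property of a finite configuration holds *stably* if it survives all sufficiently small displacements of the points in $\mathbb R^D$.

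**Lemma 1.** *There are scales $\sigma_i=\sigma_n(X_i)>0$ with the following properties. Put $W_{ij}=(X_j-X_i)/\sigma_i$, and call $\{W_{ij}:j\ne i,\ |W_{ij}|\le R\}$ the* view *of i. Error terms are in probability.*

*(a) All but $o(n)$ indices i are* level*, meaning that $\sigma_j=\sigma_i$ for every j in the view of i.*

*(b) Suppose that a property invariant under orthogonal maps holds stably for Π with probability p. Then it holds for the views of a proportion at least $p-o(1)$ of the marked indices, and likewise of the unmarked ones.*

Define the *height* $h(w)=\ell\log|w|$, and put $g(w)=(|w|^2-1)/2\ge h(w)/\ell$. On average $\kappa e^h$ points have height at most h. We write $g^\pm$ for the positive and negative parts, and $g_{ij}=g(W_{ij})$. If $Y_i=X_i+\sigma_iu_i$ and $\sigma_i=\sigma_j$, then

$$d_{ij}:=\frac12\Big(\frac{|Y_i-Y_j|^2}{\sigma_i^2}-1\Big)=g_{ij}-\langle u_i,W_{ij}\rangle-\langle u_j,W_{ji}\rangle+\tfrac12|u_i-u_j|^2.\tag{1}$$

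The next lemma lets one point prescribe k of the linear terms while controlling all the others.

**Lemma 2.** *For $\gamma\in(0,1/100]$ and $\varepsilon\in(0,1)$ there are $M,c>0$ such that the following holds when $k\lambda\le c\ell$. Put*

$$\Lambda=\lambda+M,\quad\eta=\Lambda/\ell,\quad\kappa=ke^{-\gamma\Lambda},\quad R=3,\quad U=\frac{1+6\gamma}{1-4\gamma}\sqrt k\,\eta.$$

*With probability at least $1-\varepsilon/2$, the points $w_j$ of Π stably satisfy the following, where $g_j=g(w_j)$.*

*(i) All have norm at least $e^{-\gamma}$, and at least K have height at most $(1+\gamma)\Lambda$.*

*(ii) Let S be any set of at most k points of height at most $(1+\gamma)\Lambda$, and let $|t_j|\le(1+4\gamma)\eta+2g_j^-$ for $j\in S$. Then some u with $|u|\le U$ satisfies*

$$\langle u,w_j\rangle=t_j\quad(j\in S),\qquad|\langle u,w_j\rangle+g_j^-|\le\gamma g_j^+\quad(j\notin S).\tag{2}$$

The last lemma limits how well any perturbation can tell short edges from long ones.

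**Lemma 3.** *Let $\ell\ge4$, $\theta\le1$, $q=2$ and $\kappa=k/4$. Define $b,b'$ by $b^\ell=2K/k$ and $b'^\ell=b^\ell+1$. Let $\omega(w)$ be 1 for $|w|\le1$, be $-1$ for $b<|w|\le b'$, and be 0 otherwise. Put $\Psi(w)=\omega(w)(1,w)\in\mathbb R^{1+D}$ and*

$$\|P,P'\|=\max_{|s_x|\le1}\ \sum_{y\in P'}\Big|\sum_{x\in P}s_x\Psi(y-x)\Big|.$$

*If $P,P'$ are the unmarked and marked points of Π, and $N=kR^\ell/8$, then $\mathbb E\|P,P'\|\le21N\sqrt k$.*

*Remark 1.* Lemma 1 is a local law of large numbers in the manner of Penrose and Yukich [11]. Lemma 2 is a weighted form of the dual certificates of Candès and Tao [12], obtained from Gordon's theorem [13]. Lemma 3 adapts the two-step symmetrization that Rudelson and Vershynin [14] use for cut norms.

### 3.2 Main theorems

**Theorem 2.** *For all $\gamma,\varepsilon\in(0,1)$ there are $c,C>0$ such that, if (H) holds and $k\lambda\le c\ell$, the sample is with high probability $(\delta,\varepsilon)$-compromisable for*

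$$\delta=\frac{\sqrt k}{\ell}\Big((1+\gamma)\log\frac Kk+C\Big).$$

*Only the points of I need to move.*

**Theorem 3.** *For all $\gamma,\varepsilon\in(0,1)$ there are $c,C>0$ with the following property. Suppose that (H) holds, $k\lambda\le c\ell$, and*

$$\delta=\frac{\sqrt k}{\ell}\Big((1-\gamma)\log\frac Kk-C\Big)>0.$$

*Then with high probability there is a manipulation of which every δ-perturbation misses at least $(1-\varepsilon)n$ lists.*

Together they give the exact leading term.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. If $K/k\to\infty$ and $k\lambda/\ell\to0$, then, uniformly over D and over μ satisfying (H),*

$$\delta^*_\varepsilon=(1+o(1))\,\frac{\sqrt k\,\log(K/k)}{\ell}.$$

*Remark 2.* For $k=1$ this is asymptotic to $1-K^{-1/\ell}$. The capture scenario of [1] is the case $k=|I|=1$, whereas Theorem 2 allows $|I|\ge(1-\varepsilon)n$.

*Remark 3.* Pushing the first neighbour beyond rank k is a manipulation with $K=k+1$. For $k\le c'\ell$ it costs $O(\sqrt k/\ell)$, even when the order of the new list is prescribed. The bound in [1] has order $\sqrt{(\log k)/\ell}$, although it allows any direction in a half-space. For an isolated pair with no list prescribed, [4] remains more precise.

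### 3.3 Handling long lists

Theorem 2 uses the linear terms of (1), and needs k to be smaller than ℓ. With room in the ambient space, the quadratic term can be used instead.

**Theorem 4.** *For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, if (H) holds, $\theta\le c$ and $D\ge\ell^8$, the sample is with high probability $(C\sqrt\theta,\varepsilon)$-compromisable.*

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Suppose that (H) holds, $\ell\ge4$ and $K\ge2$, with D arbitrary. Then with high probability there is a manipulation of which every $c\min(\theta,1)$-perturbation misses at least $\varepsilon_0n$ lists.*

Combining Theorem 5 with Theorems 2 and 4 gives the following.

**Corollary 2.** *Fix $\varepsilon\in(0,\varepsilon_0)$, and assume (H), $\ell\ge4$ and $K\ge2$.*

*(a) If $k\lambda\le c(\varepsilon)\ell$, then $\delta^*_\varepsilon$ has order θ.*

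*(b) If $D\ge\ell^8$, then $\delta^*_\varepsilon\to0$ if and only if $\theta\to0$. In particular, for $K=k$, every concordant reordering is possible at vanishing cost exactly when $k=o(\ell^2)$.*

## 4 Conclusion

High intrinsic dimensionality exposes almost the whole nearest-neighbour graph to simultaneous rewriting, and θ measures the cost.

Three questions remain open. For $k\lambda\gg\ell$ we know when the cost vanishes, but its order is only located between θ and $\sqrt\theta$. The requirement $D\ge\ell^8$ has not been optimized. Finally, as in [1], the sample size tends to infinity first, and a finite-sample version would need a quantitative form of (H).

## A Remaining proofs

Standard Gaussian estimates and the Sudakov–Fernique and Grothendieck inequalities are in [16]. Mecke's formula is in [17].

### Lemma 1

By (H), μ has no atoms. Let $\rho_n(x)=\inf\{r:nF_x(r)\ge\kappa\}>0$. At almost every x we have $\rho_n(x)\to0$, and (H) gives $nF_x(\rho_n(x))\to\kappa$.

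Fix such an x and write $\rho_n=\rho_n(x)$. By Theorem 1, every subsequence has a further subsequence along which $n\mu(x+\rho_n\,\cdot)$ converges to κ times normalized Lebesgue measure on an ℓ-plane V. Along it, the sample rescaled about x converges in law to the marked Poisson process on V.

If $y_n\to y\in V$, then $n\mu(B(x+\rho_ny_n,t\rho_n))\to\kappa t^\ell$ for every $t>0$. Hence $\rho_n(x+\rho_ny_n)/\rho_n(x)\to1$. It follows that

$$Z_n=\max\Big\{\Big|\log\frac{\rho_n(X_j)}{\rho_n(X_1)}\Big|:|X_j-X_1|\le R\rho_n(X_1)\Big\}\to0\quad\text{in probability}.$$

Choose $t_n\to0$ with $\mathbb P(Z_n>t_n^2)\to0$. By averaging over translations, there is a translate of $t_n\mathbb Z$ that lies within $t_n^2$ of $\log\rho_n(X_1)$ with probability at most $2t_n$. Define $\log\sigma_n$ by rounding $\log\rho_n$ down to this grid. Then each index is level with probability $1-o(1)$, and Markov's inequality gives (a).

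Since $\sigma_n/\rho_n\to1$, the Poisson limits are unchanged. The configurations where the property in (b) holds stably form an open invariant set. Its indicator is an increasing limit of continuous invariant functions f with values in $[0,1]$.

For such an f, the limit does not depend on V, so $\mathbb Ef(\text{view of }i)\to\mathbb Ef(\Pi)$. Given $X_i=x$ and $X_j=x'\ne x$, the two views eventually involve disjoint balls and have independent limits. The covariances therefore tend to 0, and Chebyshev's inequality gives (b). ∎

### Lemma 2

We choose M large and then c small. Thus ℓ is as large, and $k\eta\le(1+M)c$ as small, as required in terms of $\gamma,\varepsilon,M$.

Let $h_j=h(w_j)$, $h_*=2\sqrt k\Lambda/\gamma$ and $J=\{j:h_j\le h_*\}$. The heights form a Poisson process of intensity $\kappa e^h\,dh$. On average $e^{M+1}K$ of them are at most $(1+\gamma)\Lambda$. Both $\sum(h_j^-)^2$ and $\sum e^{-2h_j^+}$ have mean at most $2k$.

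By the Markov and Chebyshev inequalities, with probability at least $1-\varepsilon/4$ the count in (i) holds and

$$\#\{j:h_j\le\gamma\Lambda\}\le Mk,\quad|J|\le Mke^{h_*},\quad\sum_je^{-2h_j^+}<Mk,\quad\|h^-\|_2<\gamma\sqrt k\Lambda.\tag{3}$$

The last bound gives $|w_j|\ge e^{-\gamma}$ and $\|g^-\|_2\le\gamma\sqrt k\eta$. Condition on such heights.

For S as in (ii), put $T=S\cup\{j:h_j\le\gamma\Lambda\}\subseteq J$. We claim that, with conditional probability at least $1-\varepsilon/4$, for every S and every nonzero $a\in\mathbb R^J$,

$$\Big|\sum_{j\in J}a_jw_j\Big|+\frac1{h_*}\sum_{j\in J\setminus T}h_j|a_j|>(1-4\gamma)\|a_T\|_2.\tag{4}$$

**Proof of (4).** Let $\mathcal E(s)$ be the set of unit vectors a with $\sum_{J\setminus T}h_j|a_j|\le sh_*$ for some S. For unit vectors outside $\mathcal E(1)$, (4) is immediate.

We bound the Gaussian width $\mathsf w=\mathbb E\max_{a\in\mathcal E(3)}\langle\xi,a\rangle$, where ξ is standard Gaussian in $\mathbb R^J$. With $\tau_j=2\sqrt{h_j^+}$,

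$$\langle\xi,a\rangle\le\sum_j\tau_j|a_j|+\Big(\sum_j(|\xi_j|-\tau_j)_+^2\Big)^{1/2}.$$

On T we have $\tau_j\le3\sqrt\Lambda$, and off T we have $\tau_j\le2h_j/\sqrt{\gamma\Lambda}$. Also $\mathbb E(|\xi_j|-\tau_j)_+^2\le e^{-\tau_j^2/2}$. By (3),

$$\mathsf w\le3\sqrt{(M+1)k\Lambda}+12\gamma^{-3/2}\sqrt{k\Lambda}+\sqrt{Mk}\le\gamma\sqrt\ell/3.$$

Write $w_j=|w_j|\Gamma_j/|\Gamma_j|$, where the $\Gamma_j$ are the columns of an $\ell\times|J|$ standard Gaussian matrix Γ. Gordon's theorem [13] states that

$$\min_{a\in\mathcal E(3)}|\Gamma a|\ge\sqrt{\ell-1}-\mathsf w-t$$

with probability at least $1-e^{-t^2/2}$. For $t=\gamma\sqrt\ell/3$, the right side is at least $(1-\gamma)\sqrt\ell$.

Moreover, all the $|\Gamma_j|/\sqrt\ell$ lie in $[1-\gamma,1+\gamma]$, except with probability $2|J|e^{-\gamma^2\ell/8}$. This is small, because (3) gives $\log|J|\le\gamma^2\ell/16$.

On these events, take $a\in\mathcal E(1)$ and put $a'_j=a_j|w_j|\sqrt\ell/|\Gamma_j|$. The multipliers lie in $[1-2\gamma,2]$, so $a'/|a'|\in\mathcal E(3)$. Therefore

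$$\Big|\sum a_jw_j\Big|=|\Gamma a'|/\sqrt\ell\ge(1-\gamma)(1-2\gamma)>1-4\gamma.$$

This proves (4). Almost surely no height equals a cut-off, and (4) is a strict inequality on a compact sphere. Hence (3), (4) and the count in (i) hold stably.

**Deduction of (ii).** This step is deterministic and valid in $\mathbb R^D$. Put $t_j=-g_j^-$ on $T\setminus S$, so that $\|t\|_2\le(1+6\gamma)\sqrt k\eta$. Since $U\le\gamma h_*/\ell$ and $g_j\ge h_j/\ell$, inequality (4) gives

$$\sum_Ta_jt_j-\sum_{J\setminus T}\gamma g_j|a_j|\le U\Big|\sum_Ja_jw_j\Big|\quad\text{for all }a.$$

Thus no hyperplane strictly separates the compact convex sets

$$\{(\langle u,w_j\rangle)_{j\in J}:|u|\le U\}\quad\text{and}\quad\{t\}\times\prod_{J\setminus T}[-\gamma g_j,\gamma g_j].$$

They intersect, which gives (2) on J. For $j\notin J$, we have $|\langle u,w_j\rangle|\le\gamma|w_j|\log|w_j|\le\gamma g_j$. ∎

### Lemma 3

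Put $\eta=\lambda/\ell\le1$. Then

$$\eta/2\le\log b\le\log b'\le1.1\eta,\qquad b'\le4.\tag{5}$$

Let $\bar\nu$ be Lebesgue measure on $\mathbb R^\ell$, scaled to give the unit ball mass $k/8$. Let ν be its restriction to $B(0,R)$. Then $P,P'$ are independent Poisson processes of intensity ν, and $\int|\Psi|^2d\bar\nu\le9k$.

For a bounded separable class of vector-valued functions f, and independent standard Gaussian vectors $\xi_x$,

$$\mathbb E\sup_f\sum_{x\in P}|f(x)|\le\sup_f\int|f|\,d\nu+3\,\mathbb E\sup_f\sum_{x\in P}\langle\xi_x,f(x)\rangle.\tag{6}$$

Indeed, symmetrization with an independent copy of P bounds the excess over the first term by $2\,\mathbb E\sup_f\sum\pm|f(x)|$, with independent signs. Replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$. The Sudakov–Fernique inequality then gives (6), because the norm is 1-Lipschitz.

Apply (6), conditionally on $P'$, to the scalar functions $f_v(x)=\sum_{y\in P'}\langle v_y,\Psi(y-x)\rangle$ with $|v_y|\le1$. The supremum on the left is $\|P,P'\|$. The Gaussian supremum has mean

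$$\mathbb E\sum_{y\in P'}\Big|\sum_{x\in P}\xi_x\Psi(y-x)\Big|\le3N\sqrt k.$$

The remaining term equals $\sup_{|s|\le1}\sum_{y\in P'}|f^s(y)|$, where $f^s(y)=\int s(x)\Psi(y-x)\,d\nu(x)$.

Apply (6) again, to $P'$ and the $f^s$. The Gaussian supremum now has mean

$$\mathbb E\int\Big|\sum_{y\in P'}\langle\xi_y,\Psi(y-x)\rangle\Big|\,d\nu(x)\le3N\sqrt k.$$

By Cauchy–Schwarz and Plancherel, $\int|f^s|\,d\nu\le N\sup|\widehat\Psi|$, where $\widehat\Psi(z)=\int\Psi(w)e^{\mathrm i\langle z,w\rangle}d\bar\nu(w)$. It remains to show that $|\widehat\Psi|\le3\sqrt k$.

Let $p(s)\propto(1-s^2)^{(\ell-3)/2}$ be the density of one coordinate on the unit sphere, and let φ be its characteristic function. Integration by parts gives

$$t\varphi'(t)=-\int_{-1}^1(sp)'e^{\mathrm its}\,ds,\qquad\int|(sp)'|\le\int p-\int sp'=2.$$

Hence $|t\varphi'|\le2$ and $|(t\varphi')'|\le2$. For $r\le4$, the derivatives of $\varphi(rt)$ and $r\varphi'(rt)$ with respect to $\log r$ are therefore bounded by 2 and 8.

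Let $R_0,R_1$ be the norms of uniform points of the unit ball and of the shell $b<|w|\le b'$. Then

$$\widehat\omega(z)=\tfrac k8\,\mathbb E[\varphi(R_0|z|)-\varphi(R_1|z|)],\qquad\widehat\Psi=(\widehat\omega,-\mathrm i\nabla\widehat\omega).$$

Since $\mathbb E\log(R_1/R_0)\le\log b'+1/\ell\le2.1\eta$, we obtain $|\widehat\Psi|\le\frac k8\cdot10\cdot2.1\eta\le3\theta\sqrt k\le3\sqrt k$. ∎

### Theorem 2

Take $\gamma\le1/100$ and the parameters of Lemma 2, decreasing c if necessary. Let $\mathcal G$ be the set of level indices whose views satisfy (i) and (ii). By Lemma 1, $|\mathcal G|\ge(1-\varepsilon)n$ with high probability.

Consider a manipulation with $I\subseteq\mathcal G$. Call $\{i,j\}$ *listed* if $j\in L_i$ or $i\in L_j$. Give each listed pair one *owner*, an endpoint whose list contains the other. Let $S_i\subseteq L_i$ be the set of partners in the pairs owned by i. By (i), a listed pair has height at most $(1+\gamma)\Lambda$, so its endpoints have the same scale. Choose numbers $\zeta_{ij}\in(0,\gamma\eta/2)$ that decrease strictly along the order in Definition 1.

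Set $u_j=0$ for $j\notin I$. For $i\in I$, let $\mathcal C_i$ be the set of u such that $|u|\le U$ and

$$|\langle u,W_{ij}\rangle+g_{ij}^-|\le\gamma g_{ij}^+\quad\text{for all }j\notin S_i\text{ in the view of }i.$$

It is compact and convex, and it is nonempty by (ii). For $\mathbf u\in\prod_{i\in I}\mathcal C_i$ and $j\in S_i$, define

$$t_{ij}(\mathbf u)=g_{ij}-\langle u_j,W_{ji}\rangle+\tfrac12|u_i-u_j|^2+\zeta_{ij}.$$

Since j does not own this pair, $|\langle u_j,W_{ji}\rangle|\le g_{ij}^-+\gamma g_{ij}^+$. For small c we also have $g_{ij}^+\le(1+3\gamma/2)\eta$ and $2U^2\le8k\eta^2\le\gamma\eta/2$. Hence

$$|t_{ij}(\mathbf u)|\le(1+4\gamma)\eta+2g_{ij}^-.$$

By (ii), the correspondence

$$\mathbf u\mapsto\prod_{i\in I}\{v\in\mathcal C_i:\langle v,W_{ij}\rangle=t_{ij}(\mathbf u)\text{ for all }j\in S_i\}$$

has nonempty values. They are convex and the graph is closed, so Kakutani's theorem gives a fixed point. Put $Y_i=X_i+\sigma_iu_i$.

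By (1), $d_{ij}=-\zeta_{ij}$ on every listed pair. The listed pairs at $i\in I$ are thus shorter than $\sigma_i$, and their lengths follow the prescribed total order.

Now let $i\in I$ and let $\{i,j\}$ be unlisted. We check that its new length is at least $\sigma_i$.

- If $g_{ij}\le0$, then $\langle u_i,W_{ij}\rangle=g_{ij}$ and $\langle u_j,W_{ji}\rangle\le0$. So $d_{ij}\ge0$.
- If $g_{ij}>0$ and $|W_{ij}|\le3$, then $d_{ij}\ge(1-2\gamma)g_{ij}>0$.
- If $|W_{ij}|>3$, then either $j\notin I$, or j is level and $|W_{ji}|>3$. As $U\le1$, each endpoint moves by at most $|X_i-X_j|/3$. The new length therefore exceeds $\sigma_i$.

By concordance, every list is achieved. Finally, (i) gives

$$|Y_i-X_i|\le Ue^\gamma r_i\le(1+12\gamma)\frac{\sqrt k(\lambda+M)}{\ell}\,r_i.$$

Renaming γ completes the proof. ∎

### Theorem 3

We direct all the lists at the sparse set of marked points. Each marked point is wanted from many nearly orthogonal directions, so its own movement helps very little.

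Assume γ is small. Choose M and q large in terms of γ and ε, put $C=1+\log(qM^2)$, and choose c last. Apply Lemma 1 with $\kappa=qMk$ and $R=3$. Define

$$b^\ell=\frac K{qM^2k},\qquad b'^\ell=b^\ell+1.$$

Since $\delta>0$, we have $b>1$. For small c, $b'$ is as close to 1 as required. Let Z be the union of the unit ball and the shell $b<|w|\le b'$. Each of these two parts holds $Mk$ marked points on average. Consider two properties of a view.

1. At most K points have norm at most $b'$. The shell contains at least k marked points, and the unit ball contains at least $Mk/2$.
2. Add the origin to the configuration. For each of its points $y\in Z$, the nonzero vectors $w-y$ that lie in Z, with w in the configuration, have a Gram matrix of norm less than $1+\gamma$.

Property 1 fails for Π with probability $O(1/M)$, since $\kappa b'^\ell\le2K/M$.

For property 2, use Mecke's formula. The origin, or a uniformly placed point of Z, sees at most $1+\mathrm{Poisson}(2\kappa)$ such vectors, with independent uniform directions. An $\ell\times m$ Gaussian matrix has norm at most $\sqrt\ell+\sqrt m+t$ with probability at least $1-e^{-t^2/2}$, and its column norms concentrate at $\sqrt\ell$. Since $\kappa/\ell$ and $b'-1$ are small, the expected number of failures is at most $(2\kappa+1)e^{-c'\ell}$, with $c'=c'(\gamma)>0$.

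Both properties are almost surely stable when they hold. So the set I of unmarked level indices having both satisfies $|I|\ge(1-\varepsilon/2)n$ with high probability.

For $i\in I$, let $L_i$ consist of k marked points of the shell, and let $Q_i$ be the set of marked points of the unit ball. No member of I appears in a list. Putting the listed pairs first, list after list, therefore shows concordance.

Take a δ-perturbation $Y_j=X_j+\sigma_ju_j$. For $i\in I$ and $j\in L_i\cup Q_i$, we have $|u_i|\le\delta$ and $|u_j|\le b'\delta$. Put

$$E_i=\sum_{j\in L_i\cup Q_i}\langle u_j,W_{ji}\rangle^2.$$

Summing first over i for each marked j, property 2 gives $\sum_{i\in I}E_i\le4\delta^2n/q$. Thus $E_i\le\gamma^2\delta^2$ for all but $4n/(q\gamma^2)\le\varepsilon n/2$ indices.

Suppose that $E_i\le\gamma^2\delta^2$ and that $L_i$ is achieved. The average of $d_{ij}$ over $L_i$ is then below its average over $Q_i$. We have $g_{ij}\ge\log b$ on $L_i$ and $g_{ij}\le0$ on $Q_i$. Use (1), property 2 at the origin, and Cauchy–Schwarz:

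$$\log b\le\delta\sqrt{(1+\gamma)\Big(\frac1k+\frac2{Mk}\Big)}+\frac{2\gamma\delta}{\sqrt k}+2b'^2\delta^2\le(1+4\gamma)\frac\delta{\sqrt k}.$$

The last step uses $2/M\le\gamma$ and $\delta\sqrt k\le c$. It follows that

$$\delta\ge\frac{\sqrt k}\ell\Big((1-4\gamma)\log\frac Kk-\log(qM^2)\Big).$$

If the argument is run with γ at most a quarter of the value in the statement, this contradicts the choice of δ. So at most $\varepsilon n/2$ lists are achieved, and at least $(1-\varepsilon)n$ are missed. ∎

### Theorem 4

We give each point nearly orthogonal private directions, a device familiar from geometric representations of graphs [15].

Choose M large and then c small. Note that $\ell\ge1/c$ and $k\le c^2\ell^2$. Put

$$\Lambda=\lambda+M,\qquad\eta=\Lambda/\ell,\qquad\alpha^2=\sqrt k\,\eta\le(1+M)\theta.$$

Apply Lemma 1 with $\kappa=k$ and $R=3$. Call $i,j$ *adjacent* if $\sigma_i=\sigma_j$ and $|W_{ij}|\le1.01$.

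**The good set.** We require i to be level and to satisfy the following.

1. Its view has at most $4^\ell$ points, at least K of height at most Λ, and at most $Mk$ of negative height. Also $\sum_j(g_{ij}^-)^2<k\eta^2$.
2. We have $r_j\ge0.9\sigma_j$ for $j=i$ and for every j adjacent to i. No two indices adjacent to i are adjacent to each other.

As in (3), condition 1 fails for Π with small probability. Two balls of radius 1.01 with centres at least 0.9 apart intersect within a ball of radius 0.91. By Mecke's formula, condition 2 therefore fails with probability at most

$$k\,0.9^\ell+2k^2(1.01\cdot0.91)^\ell,$$

which is small. Both conditions are almost surely stable when they hold. With high probability, at least $(1-\varepsilon/2)n$ indices qualify.

Give each index j two independent uniform unit vectors $e_j,f_j\in\mathbb R^D$. We add a third requirement.

3. The vectors $e_j,f_j$, for $j=i$ and for j in the view of i, have inner products of absolute value at most $\ell^{-3}$ with one another and with all the directions $W_{im}/|W_{im}|$ of the view.

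Each inequality fails with probability at most $2e^{-D/(2\ell^6)}\le2e^{-\ell^2/2}$, and there are $O(16^\ell)$ of them for each i. So the vectors can be fixed in such a way that at most $\varepsilon n/2$ further indices are lost. This defines $\mathcal G$.

**The perturbation.** Take a manipulation with $I\subseteq\mathcal G$. Call a pair *active* if it is listed, or if it has an endpoint $i\in I$ with $g_{ij}<0$. Active pairs are adjacent.

Assign owners to listed pairs as in Theorem 2. Give every other active pair an owner in I. Let $T_i$ be the set of partners in the pairs owned by i. Then $|T_i|\le(M+1)k$, and $T_i=\emptyset$ for $i\notin I$.

Choose $\zeta_{ij}\in(\eta,2\eta)$ on listed pairs, decreasing strictly along the total order, and put $\zeta_{ij}=0$ on the other active pairs. Let $t=(t_{ij})$, indexed by active pairs, range over the box

$$|t_{ij}-g_{ij}-\zeta_{ij}|\le1/\ell.$$

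Since $g_{ij}\le2\eta$ on listed pairs, condition 1 gives

$$\Big(\sum_{j\in T_i}t_{ij}^2\Big)^{1/2}\le\sqrt k\eta+4\sqrt k\eta+\frac{\sqrt{(M+1)k}}\ell\le6\alpha^2.$$

For each i that belongs to I or is adjacent to a member of I, put

$$u_i=\alpha e_i+\frac1\alpha\sum_{j\in T_i}t_{ij}e_j+\beta_if_i.$$

Here $\beta_i\ge0$ is chosen so that the squares of the coefficients sum to $a=37\alpha^2$. All other points stay fixed. The absolute values of the coefficients of $u_i$ sum to at most $s=\sqrt{(M+3)ka}\le\ell/4$.

Let $i\in I$ and let j be adjacent to i. By condition 2, $T_i\cap T_j=\emptyset$. Setting $t_{ij}=0$ on inactive pairs, (1) and condition 3 give

$$d_{ij}=a+g_{ij}-t_{ij}+\mathrm{err}_{ij}(t),\qquad|\mathrm{err}_{ij}(t)|\le\ell^{-3}(3s+2s^2)\le1/\ell.$$

The continuous map $t\mapsto g+\zeta+\mathrm{err}(t)$ sends the box into itself. By Brouwer's theorem it has a fixed point.

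At this point, $d_{ij}=a-\zeta_{ij}<a-\eta$ on listed pairs. On all other adjacent pairs meeting I, we have $d_{ij}\ge a-1/\ell>a-\eta$.

Also $|u_i|^2\le a+\ell^{-3}s^2\le38\alpha^2$. By condition 2, we have a $7\alpha$-perturbation. A point not adjacent to $i\in I$ therefore stays at distance at least

$$1.01(1-14\alpha)\sigma_i>\sqrt{1+2a}\,\sigma_i.$$

Every list is achieved, and $7\alpha\le7\sqrt{(1+M)\theta}$. ∎

### Theorem 5

We may assume $\theta\le1$. Indeed, pass in unit steps from $(k,K)=(1,2)$ to $(1,K)$, and then to $(k,K)$. The parameter θ starts below 1 and at most doubles at each step. If it ends above 1, some smaller pair has $\theta\in[1/2,1]$, and the manipulations for that pair are also admissible for $(k,K)$.

Use the parameters of Lemma 3, with $\eta=\lambda/\ell$. Apply Lemma 1 with radius $2R$, where R will be chosen large. Below, $C_1,C_2,C_3$ are absolute constants.

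**The manipulation.** Within radius $b'$, count the marked points of the unit ball, the marked points of the shell, and all other points. For Π, these counts are independent Poisson variables with means $k/8$, $k/8$ and $K/2$.

Require the first two to lie in $[k/16,\max(1,k/4)]$, and the third to be at most $\min(K-2,K/2)$. Each event has positive probability, with a positive limit as k or K grows. Their intersection thus has probability at least an absolute constant $p_0>0$. On it, at most K points lie within radius $b'$.

Let I be the set of unmarked level indices with this property, and let $L_i$ list the marked points of the shell. As in Theorem 3, this is a manipulation. We have $|I|\ge(p_0/2-o(1))n$.

**One list.** Let $\delta=c\theta\le1$, and take any δ-perturbation $Y_j=X_j+\sigma_ju_j$. For $i\in I$ and marked j with $\omega(W_{ij})\ne0$, we have $|u_i|\le\delta$ and $|u_j|\le4\delta$.

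Put $\Delta_{ij}=d_{ij}-g_{ij}=O(\delta)$. Let $\tau_i$ be the minimum of $\Delta_{ij}$ over the marked points of the unit ball. If $L_i$ is achieved, then $g_{ij}+\Delta_{ij}<\tau_i$ for all $j\in L_i$. By (5), $g_{ij}\ge\eta/2$ there. Hence

$$\sum_{j\text{ marked}}\omega(W_{ij})(\Delta_{ij}-\tau_i)\ge k\eta/32.\tag{7}$$

By (1), each summand equals

$$\big\langle(\tfrac12|u_j|^2,u_j),\Psi(W_{ij})\big\rangle+\big\langle(\tfrac12|u_i|^2-\tau_i,u_i),\Psi(W_{ji})\big\rangle-\omega(W_{ij})\langle u_i,u_j\rangle.\tag{8}$$

**One window.** Call an unmarked index m *fair* if it is level and the unmarked and marked parts $P,P'$ of its view within radius R satisfy

$$\|P,P'\|+\|P',P\|<C_1N\sqrt k.$$

These quantities are invariant, and almost surely continuous at Π. By Lemmas 1 and 3 and Markov's inequality, we can choose $C_1$ so that, with high probability, at most $p_0n/100$ unmarked indices are unfair.

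For fair m, let $J_m$ be the set of $i\in I\setminus\{m\}$ with $|W_{mi}|\le R-4$ whose lists are achieved. Sum (7) over $J_m$. All the marked points involved belong to $P'$.

The first two terms of (8) contribute $O(\delta)\|P,P'\|$ and $O(\delta)\|P',P\|$. For the third, Grothendieck's inequality states that

$$\Big|\sum A_{ij}\langle x_i,y_j\rangle\Big|\le2\max_{|s_i|,|s'_j|\le1}\sum A_{ij}s_is'_j$$

for every real matrix A and all vectors $x_i,y_j$ of norm at most 1. So this term contributes at most $8\delta^2\|P,P'\|$. Altogether $|J_m|k\eta\le C_2\delta N\sqrt k$, which means

$$|J_m|\le C_2cN.\tag{9}$$

**Counting.** Call $i\in I$ *typical* if at least $N/2$ unmarked points of its view lie within distance $R-4$ of the origin, and each of them has at most $2N$ unmarked points within distance $R-4$ of itself. By Poisson tail bounds and Mecke's formula, this holds stably for Π with probability tending to 1 as $R\to\infty$. Fix R so that, with high probability, at most $p_0n/100$ members of I are atypical.

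Let A be the number of typical indices whose lists are achieved. Count the pairs $(i,m)$ in which i is such an index, $m\ne i$ is unmarked, and $|W_{im}|\le R-4$. There are at least $AN/2$ of them. An unfair m occurs in at most $2N$ pairs, and a fair m is controlled by (9). Therefore

$$A\le4p_0n/100+C_3cn.$$

For small c, at most $p_0n/10$ lists are achieved in total. The events used depend only on the sample, so this holds for every δ-perturbation simultaneously. The theorem follows with $\varepsilon_0=p_0/4$. ∎
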